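# A short proof of Bayesian consistency under the Hausdorff α-entropy condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xing and Ranneby (2008) stated a theorem on strong Hellinger consistency for i.i.d. observations. It assumes Kullback-Leibler support and a sieve with exponentially small remaining prior mass and linearly bounded Hausdorff α-entropy, where $0\le\alpha<1$. We give a short, self-contained proof based on one outer measure and one pointwise inequality. The proof covers the whole stated range of constants. It also allows any constant in the linear entropy bound, and any covering radius less than a quarter of the radius of the target neighborhood.

**Keywords:** Hellinger consistency, posterior distribution, Hausdorff α-entropy, sieve, outer measure.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Let $\mathbb F$ be a Hellinger separable family of probability densities with respect to a σ-finite measure $\mu$, and let $\Pi$ be a prior on its Borel sets. As usual, $f(x)$ is jointly measurable in $(f,x)$, and all sets under consideration are measurable. The observations $X_1,X_2,\ldots$ are i.i.d. with density $f_0$. The symbol $E$ and the words "almost surely" refer to their joint law. Write

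$$H(f,g)^2=\int(\sqrt f-\sqrt g)^2\,d\mu,\qquad K(f_0,f)=\int f_0\log\frac{f_0}{f}\,d\mu,$$

$$A_\varepsilon=\{f\in\mathbb F: H(f_0,f)\ge\varepsilon\},\qquad N_\eta=\{f\in\mathbb F:K(f_0,f)<\eta\}.$$

We say that $f_0$ is in the Kullback-Leibler support of $\Pi$ when $\Pi(N_\eta)>0$ for every $\eta>0$. With

$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad L_n(B)=\int_BR_n(f)\,\Pi(df),$$

the posterior distribution is $\Pi_n(B)=L_n(B)/L_n(\mathbb F)$.

By an argument going back to Schwartz (1965), Kullback-Leibler support keeps the denominator $L_n(\mathbb F)$ from decaying exponentially. Hellinger consistency therefore follows from exponential decay of $L_n(A_\varepsilon)$. Barron, Schervish and Wasserman (1999) and Ghosal, Ghosh and Ramamoorthi (1999) obtained this decay from entropy bounds on sieves. Walker (2004) obtained it from summability of the square roots of the prior masses in a covering. Xing and Ranneby (2008) combined the two kinds of condition in their Hausdorff α-entropy. Their argument, like Walker's, factors $L_n(B)$ into ratios of predictive densities and bounds a fractional moment by conditioning on one observation at a time.

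We work instead with the set function

$$\Phi_n(B)=E\min\{1,L_n(B)\}.$$

It is countably subadditive, it is at most $\Pi(B)$, and it is exponentially small on subsets of $A_\varepsilon$ of sufficiently small diameter. These three facts bound $\Phi_n(A_\varepsilon)$ directly in terms of the Hausdorff α-entropy. We then apply the bound at sample size $n$ to the sieve with index about $tn$, for a small $t>0$. This makes the constant in the entropy condition irrelevant.

Section 2 states the results and Section 3 gives an example. Section 4 compares the argument with earlier ones and credits its ingredients. The appendix contains the complete proof, which quotes no result from Bayesian asymptotics or testing theory.

## 2 Consistency of posteriors

We recall the definition and the main theorem of Xing and Ranneby. A Hellinger ball of radius $\delta$ is a set $\{f:H(h,f)<\delta\}$, where the center $h$ is any nonnegative integrable function.

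**Definition.** *For $\alpha\ge0$, $\delta>0$ and $\mathcal G\subset\mathbb F$, the Hausdorff α-entropy is*

$$J(\delta,\mathcal G,\alpha)=\log\inf\sum_j\Pi(C_j)^\alpha .$$

*The infimum runs over finite or countable coverings $\{C_j\}$ of $\mathcal G$ by sets each lying in a Hellinger ball of radius $\delta$.*

We take $0^0=1$, so $J(\delta,\mathcal G,0)$ is the logarithm of the covering number.

**Theorem A.** (Xing and Ranneby, 2008, Theorem 1) *Fix $\varepsilon>0$ and let $f_0$ be in the Kullback-Leibler support of $\Pi$. Let $0\le\alpha<1$, $0<\delta<\varepsilon(1-\alpha)/7$, $0<\beta<\varepsilon^2/4$ and $c_1,c_2>0$. Assume that sets $\mathcal G_n\subset\mathbb F$ satisfy*

$$\Pi(A_\varepsilon\setminus\mathcal G_n)<c_1e^{-nc_2}\qquad\text{and}\qquad J(\delta,\mathcal G_n,\alpha)<n\beta \tag{1}$$

*for all large $n$. Then $\Pi_n(A_\varepsilon)\to0$ almost surely.*

Our proof uses the following properties of $\Phi_n$.

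**Lemma 1.** *Let $0<\delta<\varepsilon/4$ and put $\kappa=\varepsilon^2/4-4\delta^2>0$. For every $n\ge1$ and $B\subset\mathbb F$:*

(i) *$\Phi_n(B)\le\sum_j\Phi_n(B_j)$ for every finite or countable covering $\{B_j\}$ of $B$;*

(ii) *$\Phi_n(B)\le\Pi(B)$;*

(iii) *$\Phi_n(B)\le2e^{-n\kappa}$ if $B\subset A_\varepsilon$ and $B$ lies in a Hellinger ball of radius $\delta$.*

**Theorem 1.** *Fix $\varepsilon>0$ and let $f_0$ be in the Kullback-Leibler support of $\Pi$. Let $0\le\alpha<1$, $0<\delta<\varepsilon/4$ and $\beta,c_1,c_2>0$. If sets $\mathcal G_n\subset\mathbb F$ satisfy (1) for all large $n$, then there is $c>0$ such that $e^{cn}\,\Pi_n(A_\varepsilon)\to0$ almost surely.*

Since $\varepsilon(1-\alpha)/7<\varepsilon/4$, Theorem 1 contains Theorem A. Its two extreme cases are a sieve condition and a summability condition.

**Corollary 1.** *Fix $\varepsilon>0$ and $0<\delta<\varepsilon/4$, and let $f_0$ be in the Kullback-Leibler support of $\Pi$. Then $\Pi_n(A_\varepsilon)\to0$ almost surely under either of the following conditions:*

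(i) *there are sets $\mathcal G_n$ with $\Pi(\mathbb F\setminus\mathcal G_n)$ exponentially small in $n$ and $J(\delta,\mathcal G_n,0)=O(n)$;*

(ii) *$J(\delta,A_\varepsilon,\alpha)<\infty$ for some $0<\alpha<1$.*

*Proof.* Apply Theorem 1 with $\alpha=0$ in the first case and with $\mathcal G_n=A_\varepsilon$ in the second. □

## 3 Illustration

The freedom to take $\beta$ large shortens the treatment of mixtures of priors in Section 3.2 of Xing and Ranneby (2008). Let $\Pi=\sum_{j\ge1}\rho_j\Pi^{(j)}$, where $\Pi^{(j)}$ is a probability measure concentrated on $B_j$ and $\rho_j\le ae^{-bj}$ for some $a,b>0$. Assume that for each $\delta>0$ there is $M_\delta\ge1$ such that every $B_j$ can be covered by at most $M_\delta^{\,j}$ Hellinger balls of radius $\delta$. For $\mathcal G_n=B_1\cup\dots\cup B_n$ we have

$$\Pi(\mathbb F\setminus\mathcal G_n)\le\frac{a\,e^{-bn}}{e^b-1},\qquad J(\delta,\mathcal G_n,0)\le\log n+n\log M_\delta .$$

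By Corollary 1(i), the posterior is strongly Hellinger consistent at every $f_0$ in the Kullback-Leibler support of $\Pi$.

## 4 Discussion

**Earlier proofs.** The shortest earlier route known to us is Walker's square-root estimate, as streamlined by Choi and Ramamoorthi (2008, Lemma 3.6 and Theorem 3.8) and extended to the exponent $\alpha$ by Xing (2008, Lemma 4.2). It has four steps:

1. Convexity of Hellinger balls keeps every mixture over a covering set away from $f_0$.
2. An induction through the predictive densities passes from one observation to $n$.
3. Hölder's inequality passes from the exponent $1/2$ to $\alpha$.
4. A separate estimate handles the complement of the sieve.

Here the first two steps are replaced by the pointwise inequality (3) below, after which only expectations of products of independent variables occur. The third becomes $\min\{x,y\}\le x^\alpha y^{1-\alpha}$. The fourth is absorbed, since the complement of the sieve is one more member of the covering. Another established route obtains tests from the minimax theorem, see Ghosal and van der Vaart (2007) and Kleijn and Zhao (2017). That theorem is not needed here either.

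**The constants.** The argument printed by Xing and Ranneby does not reach the whole range of Theorem A. It uses the inequality $\beta<2^{-m}\alpha(\varepsilon-2\delta)^2$ for an integer $m$ with $2^m\ge\alpha/(1-\alpha)$. This forces $\beta<(1-\alpha)\varepsilon^2$, which does not follow from $\beta<\varepsilon^2/4$ when $\alpha>3/4$. Xing's lemma has a factor $1-\alpha$ in its exponent as well, so the earlier route needs a further step. Our change of sieve index supplies that step and could also be added to their argument. Xing's lemma permits radii $\delta<\varepsilon/2$. We have kept to $\delta<\varepsilon/4$, which is more than Theorem A requires.

**Sources of the ingredients.** The quantity $\Phi_n(B)$ is the classical least sum of errors for testing the law of the sample against the unnormalized prior mixture over $B$, compare Le Cam (1973). Weighing testing errors against prior masses appears in Ghosal and van der Vaart (2007). The product $W$ below is a variant of the robust test statistics of Birgé (2013), which are built from linear combinations of root densities. A tangent-line inequality like ours is used by Baraud (2011). Bounding an outer measure by a Hausdorff sum is the mass distribution principle of fractal geometry. The change of sieve index is elementary and may be folklore, and Choi and Ramamoorthi (2008, Theorem 4.4) use a similar freedom in choosing the size of a sieve. The estimate of the denominator is Schwartz's and is reproved for completeness. What we contribute is the combination of these ideas into a short proof of the full statement.

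## Appendix

*Proof of Lemma 1.* Part (i) follows from $L_n(B)\le\sum_jL_n(B_j)$ and $\min\{1,\sum_jy_j\}\le\sum_j\min\{1,y_j\}$ for $y_j\ge0$. Part (ii) follows from Tonelli's theorem, because $ER_n(f)=\big(\int_{\{f_0>0\}}f\,d\mu\big)^n\le1$.

For (iii) we may assume that $B$ is nonempty. Fix $g\in B$ and put

$$s=\frac{\sqrt{f_0}+\sqrt g}{2},\qquad W=\prod_{i=1}^n\frac{s(X_i)}{\sqrt{f_0(X_i)}}.$$

Then $0<W<\infty$ almost surely. Since $g\in A_\varepsilon$,

$$\int s\sqrt{f_0}\,d\mu=\int s\sqrt g\,d\mu=1-\frac{H(f_0,g)^2}{4}\le1-\frac{\varepsilon^2}{4}. \tag{2}$$

Let $f\in B$, so that $H(f,g)\le2\delta$. Where $s>0$ we have $\sqrt{f_0}=2s-\sqrt g$ and $f/s\ge2\sqrt f-s$. Hence

$$\frac{f\sqrt{f_0}}{s}=2f-\sqrt g\,\frac fs\le2f-2\sqrt{fg}+s\sqrt g. \tag{3}$$

Where $s=0$ the right side equals $2f\ge0$. Integrating and using (2), we get

$$\int_{\{s>0\}}\frac{f\sqrt{f_0}}{s}\,d\mu\le H(f,g)^2+1-\frac{\varepsilon^2}{4}\le1-\kappa .$$

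By independence,

$$EW=\Big(\int s\sqrt{f_0}\,d\mu\Big)^n\le e^{-n\kappa},\qquad E\,\frac{R_n(f)}{W}=\Big(\int_{\{s>0\}}\frac{f\sqrt{f_0}}{s}\,d\mu\Big)^n\le e^{-n\kappa}.$$

Finally, $\min\{1,L_n(B)\}\le W+L_n(B)/W$, as one sees by considering $W\ge1$ and $W<1$ separately. Tonelli's theorem now gives $\Phi_n(B)\le e^{-n\kappa}+\Pi(B)e^{-n\kappa}\le2e^{-n\kappa}$. □

*Proof of Theorem 1.* Let $m$ be an index at which (1) holds. Cover $\mathcal G_m$ by sets $C_j$, each lying in a Hellinger ball of radius $\delta$, with $\sum_j\Pi(C_j)^\alpha<e^{m\beta}$. By Lemma 1 and $\min\{x,y\}\le x^\alpha y^{1-\alpha}$, for every $n$,

$$\begin{aligned}\Phi_n(A_\varepsilon)&\le\Phi_n(A_\varepsilon\setminus\mathcal G_m)+\sum_j\Phi_n(A_\varepsilon\cap C_j)\\&\le\Pi(A_\varepsilon\setminus\mathcal G_m)+\sum_j\Pi(C_j)^\alpha\big(2e^{-n\kappa}\big)^{1-\alpha}\\&\le c_1e^{-mc_2}+2e^{m\beta-n(1-\alpha)\kappa}.\end{aligned}$$

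Put $t=(1-\alpha)\kappa/(\beta+c_2)$ and $r=tc_2>0$, and choose $m=\lceil tn\rceil$. For all large $n$ this yields

$$\Phi_n(A_\varepsilon)\le(c_1+2e^\beta)\,e^{-rn}.$$

The series $\sum_ne^{rn/2}\min\{1,L_n(A_\varepsilon)\}$ therefore has finite expectation, so its terms tend to zero almost surely. In particular the minimum eventually equals $L_n(A_\varepsilon)$, and

$$e^{rn/2}L_n(A_\varepsilon)\to0\quad\text{almost surely}. \tag{4}$$

For each $f\in N_{r/4}$, the strong law of large numbers gives $n^{-1}\log R_n(f)\to-K(f_0,f)>-r/4$, so $e^{rn/4}R_n(f)\to\infty$ almost surely. By Fubini's theorem, almost every sample has this property for $\Pi$-almost every $f\in N_{r/4}$. Since $\Pi(N_{r/4})>0$, Fatou's lemma gives

$$e^{rn/4}L_n(\mathbb F)\to\infty\quad\text{almost surely}. \tag{5}$$

Dividing (4) by (5) shows that $e^{rn/4}\,\Pi_n(A_\varepsilon)\to0$ almost surely. □
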